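\documentclass{article}

\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\Sh}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Gaussian Limit for\\ Shuffled Vector Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider unbiased estimation of the mean of $n$ vectors in the $d$-dimensional unit ball from one shuffled message per user.
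Takagi and Liew proved that, at the privacy level of a central Gaussian mechanism with noise parameter $\sigma$ in the high privacy regime, the optimal normalized error lies between $d\sigma^2$ and $d\sigma^2(1+O(\sigma^{-2/3}))$.
Their proof rests on a sharp expansion of the shuffled privacy profile and on a reduction to additive analyzers.
We give a short, self-contained proof that needs neither.
The lower bound follows from a change of measure and the inequalities of Chebyshev and Cauchy--Schwarz.
The upper bound follows from a Chernoff bound for a Gaussian randomizer whose density is perturbed by a truncated linear function.
The same argument reduces the excess term to $O(\sqrt{\log\sigma}/\sigma)$, uniformly in $d$, and applies whenever $n^{-1/2}\ll\eps_n\ll1$.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dwork-roth} limits what a released statistic can reveal about one person.
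A trusted curator can release a private mean by adding Gaussian noise to it.
In the shuffle model~\cite{erlingsson,cheu,balle} there is no such curator: users randomize their own records, and the messages reach the analyzer in random order.
It is natural to ask how much accuracy this costs when each user sends only one message.

Takagi and Liew~\cite{tl-mean} answered this question for unbiased mean estimation in the high privacy regime.
Take the privacy parameters of the central Gaussian mechanism whose mean squared error (MSE) is $d\sigma^2/n$.
Their \emph{Gaussian Limit Correspondence} theorem states that, as $n\to\infty$, the best single-message protocol with these parameters has the same MSE up to a factor between $1$ and $1+O(\sigma^{-2/3})$.

Their proof passes through two auxiliary quantities, the upper and lower shuffle indices, and imports two substantial results.
The first, from~\cite{tl-index}, evaluates upper and lower bounds on the privacy profile to within a factor $1+o(1)$, using asymptotic expansions in the central limit theorem.
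The second, adapted from~\cite{asi}, replaces an arbitrary unbiased analyzer by an additive one.
That replacement changes the randomizer, so a post-processing inequality for the indices is also required.

In this paper we prove the theorem without these results. Three observations make this possible.
First, the theorem is sensitive only to the exponential rate of $\delta_n/\eps_n$, and second moments suffice to determine that rate.
Second, the Cauchy--Schwarz step of the lower bound can be applied to the $n$-user analyzer as it stands.
Third, the equality case of that step suggests a randomizer whose likelihood ratio is linear in the message.
After truncation this ratio is bounded, so a Chernoff bound proves privacy for all neighboring datasets at once.

\subsection{Related Work and Contributions}

\paragraph{Lower bounds.}
Bounding the variance of an unbiased estimator by correlating it with a likelihood ratio is the method of Hammersley~\cite{hammersley} and Chapman and Robbins~\cite{chapman-robbins}.
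Nikolov and Tang~\cite{nikolov-tang} use it in central DP.
Takagi and Liew~\cite{tl-mean} apply it coordinate by coordinate to a single message, and our Proposition~\ref{prop:lower} is an $n$-message version of their argument.
Shvets~\cite{shvets-alphabets,shvets-renyi} uses related score arguments for categorical data under a local divergence constraint.
The change of measure in Lemma~\ref{lem:l2} is the classical Cram\'er method for deviation lower bounds (see~\cite{dembo-zeitouni}).

\paragraph{Upper bounds.}
The randomizer of~\cite{tl-mean} mixes a centered Gaussian with a shifted one.
Its likelihood ratio has a lognormal tail, which prevents a direct Chernoff bound.
We keep the Gaussian blanket but reweight it by a bounded function of $\langle x,y\rangle$.
Reweightings of this kind, with step functions in place of our truncated linear function, underlie the local mechanisms of~\cite{duchi,bhowmick,asi}.
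The sign flip that we use for sampling is the usual construction of skewed normal laws~\cite{azzalini}.

\paragraph{Amplification by shuffling.}
Balle et al.~\cite{balle} introduced the privacy blanket, reduced amplification to the positive part of an i.i.d.\ sum, and bounded that sum with Hoeffding's and Bennett's inequalities.
Our privacy proof follows their scheme.
We phrase the reduction with a placeholder symbol, as in Feldman et al.~\cite{feldman} and Su et al.~\cite{su}.
The latter also use the i.i.d.\ sum to bound the privacy profile from below.
These reductions are short, and we reprove what we use.

\paragraph{Contributions.}
\begin{itemize}
\item We prove both halves of the Gaussian Limit Correspondence of~\cite{tl-mean}, for every $d$ and $\sigma$, from textbook inequalities. The complete argument is in Appendix~\ref{app:proofs}.
\item We obtain an explicit excess term of order $\sqrt{\log\sigma}/\sigma$. Improving the rate $\sigma^{-2/3}$ was left open in~\cite{tl-mean}.
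\item We weaken the hypothesis $\eps_n=O(\sqrt{\log n/n})$ to $\eps_n\to0$.
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
The input space is $\X=\{x\in\mathbb R^d:\|x\|_2\le1\}$, and $\X_\perp=\X\cup\{\perp\}$, where $\perp$ marks an absent record.
We write $e_1,\dots,e_d$ for the standard basis, $\mu=\mathcal N(0,I_d)$, and $[u]_+=\max\{u,0\}$.
Logarithms are natural.
The model below is that of~\cite{tl-mean}.

\subsection{Single-message Shuffling}

\begin{definition}[Local randomizer and blanket]
A local randomizer $\R$ assigns a message distribution $\R_x$ to each $x\in\X$.
It comes with a \emph{blanket} distribution $\R_{\mathrm{BG}}$ of mass $\gamma\in(0,1]$, meaning that
\[
\R_x=\gamma\,\R_{\mathrm{BG}}+(1-\gamma)\,Q_x
\]
for some distributions $Q_x$.
We set $\R_\perp=Q_\perp=\R_{\mathrm{BG}}$.
\end{definition}

On a dataset $x_{1:n}$, the users independently draw $Y_i\sim\R_{x_i}$, and the shuffler $\Sh$ permutes the messages uniformly at random.
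This mechanism is denoted by $\Sh\circ\R^n$.
A possibly randomized analyzer $\A_n$ maps the shuffled messages to $\mathbb R^d$.
The pair $(\R,\A_n)$ is \emph{unbiased} if its output has expectation $\bar x=\frac1n\sum_i x_i$ for every $x_{1:n}\in\X^n$.
Its error is
\[
\Err_n(\R,\A_n)=\sup_{x_{1:n}\in\X^n}\E\,\bigl\|\A_n(\Sh(Y_{1:n}))-\bar x\bigr\|_2^2 .
\]

\paragraph{Regular randomizers.}
The class $\mathfrak R$ of~\cite{tl-mean} is defined through the ratios of densities $\ell_\eps=(\R_a-e^\eps\R_b)/\R_c$, viewed as random variables under $\R_c$.
For all $a,b,c\in\X_\perp$ with $a\ne b$, and uniformly over small $\eps$, it requires the following.
\begin{enumerate}
\item[(1)] All moments of $\ell_\eps$ are finite.
\item[(2)] The densities $d\R_a/d\R_c$ and $d\R_b/d\R_c$ lie in $L^2(\R_c)$, and $\mathrm{Var}(\ell_0)>0$ if $\R_a\neq\R_b$.
\item[(3)] Either $\ell_\eps$ is bounded, or its law has an absolutely continuous component whose support contains a fixed interval.
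\end{enumerate}
Our lower bound uses only the square integrability in (2).

\subsection{Differential Privacy (DP)}

For distributions $P,P'$ with densities $p,p'$, the hockey-stick divergence is $\mathcal D_{e^\eps}(P\|P')=\int[p-e^\eps p']_+$.
It equals the supremum of $\E_PF-e^\eps\E_{P'}F$ over functions $0\le F\le1$.
Hence it cannot increase when the same randomized map is applied to $P$ and $P'$.

\begin{definition}[Privacy profile]
Two datasets in $\X_\perp^n$ are \emph{zero-out neighbors}, written $x_{1:n}\simeq x'_{1:n}$, if they differ in exactly one position and one of them has $\perp$ there.
The privacy profile of a mechanism $\mathcal M$ is
\[
\delta_{\mathcal M}(\eps)=\sup_{x_{1:n}\simeq x'_{1:n}}\mathcal D_{e^\eps}\bigl(\mathcal M(x_{1:n})\,\|\,\mathcal M(x'_{1:n})\bigr).
\]
\end{definition}

\subsection{Shuffling as Averaging}

Hiding one message among i.i.d.\ messages replaces its likelihood ratio by an empirical average.
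This known identity~\cite{balle,su,shvets-alphabets} is the starting point for both bounds.

\begin{lemma}[Averaging identity]
\label{lem:average}
Let $P,P'$ have densities $p,p'$ with respect to a probability measure $\nu$, and put $\ell=p-e^\eps p'$.
If $Y_1,\dots,Y_n$ are i.i.d.\ with law $\nu$, then
\[
\mathcal D_{e^\eps}\bigl(\Sh(P\otimes\nu^{n-1})\,\|\,\Sh(P'\otimes\nu^{n-1})\bigr)=\E\bigl([L]_+\bigr),
\qquad L=\frac1n\sum_{i=1}^n\ell(Y_i).
\]
\end{lemma}
Appendix~\ref{app:average} contains the two-line proof.

\section{A Direct Analysis of Mean Estimation}

We first state the theorem and then its lower half. The upper half is the subject of Section~\ref{sec:mechanism}.

\subsection{Main Result}

\begin{definition}[Privacy exponent]
Let $\sigma>0$. A sequence of positive pairs $(\eps_n,\delta_n)$ has \emph{privacy exponent $\sigma$} if
\begin{equation}
\label{eq:regime}
\eps_n\to0,\qquad n\eps_n^2\to\infty,\qquad
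\delta_n=\eps_n\exp\Bigl(-\bigl(\sigma^2+o(1)\bigr)\frac{n\eps_n^2}{2}\Bigr).
\end{equation}
\end{definition}

The \emph{$\sigma$-high privacy regime} of~\cite{tl-mean} consists of the sequences with $\eps_n=\omega(n^{-1/2})$, $\eps_n=O(\sqrt{\log n/n})$ and
\[
\delta_n=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma^3\eps_n^2n^{3/2}}\exp\Bigl(-\frac{\sigma^2n\eps_n^2}{2}\Bigr).
\]
Every such sequence satisfies~\eqref{eq:regime}.
Indeed, with $t_n=\eps_n\sqrt n\to\infty$, the factor in front of the exponential is $\eps_n\cdot\Theta(t_n^{-3})=\eps_ne^{o(t_n^2)}$.

\paragraph{Problem formulation.}
Call $\R$ \emph{private} if $\delta_{\Sh\circ\R^n}(\eps_n)\le\delta_n$ for all large $n$.
As in~\cite{tl-mean}, the randomizer does not depend on $n$, and the quantity of interest is
\[
\Err^\star_{\mathrm{DP}}=\inf_{\R,\{\A_n\}}\ \limsup_{n\to\infty}\ n\,\Err_n(\R,\A_n).
\]
The infimum is over private $\R\in\mathfrak R$ and analyzers such that $(\R,\A_n)$ is unbiased for all large $n$.

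\begin{theorem}[Gaussian Limit Correspondence]
\label{thm:main}
Let $d\ge1$ and $\sigma>0$.
For every sequence with privacy exponent $\sigma$, and in particular throughout the $\sigma$-high privacy regime,
\[
d\sigma^2\ \le\ \Err^\star_{\mathrm{DP}}\ \le\ d\sigma^2\bigl(1+\eta(\sigma)\bigr),
\qquad
1+\eta(\sigma)=\Bigl(1+\frac{2\sqrt{\log(\sigma+3)}}{\sigma}\Bigr)^2\Bigl(1+\frac3\sigma\Bigr)^2 .
\]
\end{theorem}

Here $\eta(\sigma)\ge0$ depends on $\sigma$ alone, and $\eta(\sigma)=O(\sqrt{\log\sigma}/\sigma)=o(\sigma^{-2/3})$ as $\sigma\to\infty$.
Thus Theorem~\ref{thm:main} contains the main theorem of~\cite{tl-mean}.
It follows by combining Propositions~\ref{prop:lower}, \ref{prop:risk} and~\ref{prop:privacy}; see Appendix~\ref{app:main}.
From now on, $\sigma$ and a sequence satisfying~\eqref{eq:regime} are fixed.

\subsection{Lower Bound}

We work at the all-zero dataset.
For $a\in\X_\perp$, let $w_a=d\R_a/d\R_0$, where $\R_0$ is the message distribution on input $0\in\X$.

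\paragraph{From privacy to a second moment.}
The first step extracts a single inequality from the privacy constraint.

\begin{lemma}
\label{lem:l2}
Let $\R$ be private, with $w_a\in L^2(\R_0)$ for all $a\in\X_\perp$.
Then $\|w_x-w_\perp\|_{L^2(\R_0)}\le1/\sigma$ for every $x\in\X$.
\end{lemma}

If the norm were larger, a small tilt of $\R_0$ in the direction $w_x-w_\perp$ would make the average $L$ of Lemma~\ref{lem:average} positive and of order $\eps_n$.
The likelihood cost of this tilt is too low to be compatible with~\eqref{eq:regime}.
The details are in Appendix~\ref{app:l2}.

\paragraph{From the second moment to the error.}
Unbiasedness determines the correlation between the output and $w_x(Y_i)$ for each user $i$, whatever the form of the analyzer.
Summing over users and applying Cauchy--Schwarz gives the following bound.

\begin{proposition}
\label{prop:lower}
If $\R\in\mathfrak R$ is private and $(\R,\A_n)$ is unbiased, then $n\,\Err_n(\R,\A_n)\ge d\sigma^2$.
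\end{proposition}

The proof, in Appendix~\ref{app:lower}, compares the inputs $e_j$ and $-e_j$.
It therefore needs no assumption on the mean of the estimator at $\perp$, which the corresponding proof in~\cite{tl-mean} takes to be zero.

\section{Linearly Tilted Gaussian Mechanism}
\label{sec:mechanism}

For an analyzer that averages the messages, the Cauchy--Schwarz step is tight when $w_x(y)-w_\perp(y)$ is proportional to $\langle x,y\rangle$.
A linear perturbation of the Gaussian density is negative far from the origin, so we truncate it.

\subsection{Mechanism}

Fix a truncation level $K>0$. For $x\in\X$ and $y\in\mathbb R^d$, let
\[
\varphi_x(y)=\langle x,y\rangle\,\mathbf 1\bigl\{|\langle x,y\rangle|\le K\|x\|_2\bigr\},
\qquad \varphi_\perp=0.
\]
The \emph{linearly tilted Gaussian} randomizer $\R^{\mathsf{LTG}}$ is defined by
\begin{equation}
\label{eq:mechanism}
\frac{d\R^{\mathsf{LTG}}_a}{d\mu}=p_a:=1+\frac{\varphi_a}{\sigma+K},\qquad a\in\X_\perp .
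\end{equation}
Each $\varphi_a$ is odd, with $|\varphi_a|\le K$ and $\E_\mu\varphi_a^2\le1$.
Hence $p_a$ integrates to one, and
\begin{equation}
\label{eq:bounds}
\gamma:=\frac{\sigma}{\sigma+K}\le p_a\le2,
\qquad
\E_\mu(p_a-1)^2\le\frac1{(\sigma+K)^2}.
\end{equation}
In particular, $\mu=\R^{\mathsf{LTG}}_\perp$ is a blanket of mass $\gamma$.
All the ratios $p_a/p_c$ are at most $2/\gamma$.
Moreover, $\ell_0=(p_a-p_b)/p_c$ has mean zero under $\R^{\mathsf{LTG}}_c$, so its variance vanishes only if $p_a=p_b$ almost everywhere.
Thus $\R^{\mathsf{LTG}}\in\mathfrak R$.

Since $p_a(y)+p_a(-y)=2$, Algorithm~\ref{alg:ltg} samples exactly from~\eqref{eq:mechanism}.

\begin{algorithm}[ht]
\caption{Linearly Tilted Gaussian Mechanism}
\label{alg:ltg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a record $a\in\X_\perp$; parameters $\sigma,K>0$
\STATE Draw $Z\sim\mathcal N(0,I_d)$
\STATE \textbf{return} $Z$ with probability $p_a(Z)/2$, and $-Z$ otherwise
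\end{algorithmic}
\end{algorithm}

\paragraph{Unbiased estimator.}
With $G\sim\mathcal N(0,1)$, we use the rescaled average
\begin{equation}
\label{eq:analyzer}
\A_n(y_{1:n})=\frac{\sigma+K}{m}\cdot\frac1n\sum_{i=1}^ny_i,
\qquad m=\E\bigl[G^2\,\mathbf 1\{|G|\le K\}\bigr]>0.
\end{equation}

\subsection{Analysis and Parameter Choice}

The error can be computed exactly, and privacy holds at every truncation level.

\begin{proposition}[Error]
\label{prop:risk}
With the analyzer~\eqref{eq:analyzer}, the pair $(\R^{\mathsf{LTG}},\A_n)$ is unbiased, and
$n\,\Err_n(\R^{\mathsf{LTG}},\A_n)=d(\sigma+K)^2/m^2$.
\end{proposition}

\begin{proposition}[Privacy]
\label{prop:privacy}
For every $K>0$, the randomizer $\R^{\mathsf{LTG}}$ is private.
\end{proposition}

These are proved in Appendices~\ref{app:risk} and~\ref{app:privacy}.
Because $1-m$ decays like a Gaussian tail in $K$, a level $K$ of order $\sqrt{\log\sigma}$ suffices for Theorem~\ref{thm:main}.

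\section{Discussion}

\paragraph{On the regularity assumption.}
Theorem~\ref{thm:main} remains true if the infimum runs over all private randomizers with a blanket.
To see this, suppose $\R_0(B)=0$, so that also $\R_\perp(B)=0$.
The event that some message lies in $B$ has probability $\R_x(B)$ on $(x,0,\dots,0)$ and probability zero on $(\perp,0,\dots,0)$.
Hence $\R_x(B)\le\delta_n\to0$, and $w_x$ exists.
Next, let $g$ be a real function with finitely many values.
The randomizer that reports $g(Y)$ in place of $Y$ is private, and each of its likelihood ratios against input $0$ is bounded.
Lemma~\ref{lem:l2} for that randomizer and Cauchy--Schwarz give
$|\E_{\R_0}[g\,(w_x-w_\perp)]|\le\|g\|_{L^2(\R_0)}/\sigma$.
Taking the supremum over $g$ yields the conclusion of Lemma~\ref{lem:l2} for $\R$ itself.
Since $w_\perp\le1/\gamma$, every $w_x$ is square integrable, and Appendix~\ref{app:lower} applies unchanged.

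\paragraph{On the prefactor of the privacy profile.}
Our estimates identify exponential rates only.
They do not recover the finer expansion of~\cite{tl-index}, which is more informative when one wants the value of $\delta$ for a given randomizer.
That precision is not needed for the bounds on the optimal error.

\section{Conclusion}

The Gaussian Limit Correspondence of Takagi and Liew follows from second-moment estimates for one empirical average.
A tilt and Chebyshev's inequality bound its positive part from below, and a Chernoff bound controls it from above.
Choosing a randomizer with bounded likelihood ratios both shortens the proof and reduces the excess error to $O(\sqrt{\log\sigma}/\sigma)$.
We do not claim that this rate is optimal.
The exact value of $\Err^\star_{\mathrm{DP}}$ at fixed $\sigma$ is not determined here, and biased analyzers and randomizers that vary with $n$ lie outside the theorem.

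\appendix

\section{Missing Proofs}
\label{app:proofs}

\subsection{Lemma~\ref{lem:average}}
\label{app:average}

\begin{proof}
The message drawn from $P$ lands in a uniformly random position, so $\Sh(P\otimes\nu^{n-1})$ has density $\frac1n\sum_ip(y_i)$ with respect to $\nu^n$.
The same holds for $P'$, and the claim is the definition of $\mathcal D_{e^\eps}$.
\end{proof}

\subsection{Lemma~\ref{lem:l2}}
\label{app:l2}

\begin{proof}
Write $\nu=\R_0$, $\eps=\eps_n$ and $h=w_x-w_\perp$.
Expectations $\E$ and norms are taken under $\nu$, so $\E h=0$.
Suppose that $\|h\|>1/\sigma$.

\paragraph{Step 1: Choice of the tilt.}
Pick $t$ with $\|h\|^{-2}<t<\sigma\|h\|^{-1}$.
Then $\E[(th)h]>1$ and $\E(th)^2<\sigma^2$.
Truncating and recentering $th$ approximates it in $L^2(\nu)$.
So there are a bounded function $g$ and a constant $c>0$, both independent of $n$, with
\[
\E g=0,\qquad \E[gh]>1+c,\qquad \E g^2<\sigma^2-c .
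\]
For large $n$ we have $|\eps g|\le\frac12$, and $\widetilde\nu=(1+\eps g)\nu$ is a probability measure.
Denote expectation under $\widetilde\nu$ or $\widetilde\nu^n$ by $\widetilde\E$.

\paragraph{Step 2: Two applications of Chebyshev's inequality.}
Put $\ell=w_x-e^\eps w_\perp=h-(e^\eps-1)w_\perp$ and $k=\log(1+\eps g)$.
We have $\E\ell=1-e^\eps$ and $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$.
Since $g$ is bounded and $h,w_\perp\in L^2(\nu)$, it follows that
\begin{align*}
\widetilde\E\,\ell&=\eps\bigl(\E[gh]-1\bigr)+O(\eps^2), & \widetilde\E\,\ell^2&=O(1),\\
\widetilde\E\,k&=\tfrac12\eps^2\,\E g^2+O(\eps^3), & \widetilde\E\,k^2&=O(\eps^2).
\end{align*}
Let $L=\frac1n\sum_i\ell(Y_i)$ and $\Lambda=\sum_ik(Y_i)$.
Under $\widetilde\nu^n$, both $L/\eps$ and $\Lambda/(n\eps^2)$ have variance $O(1/(n\eps^2))=o(1)$.
Their means tend to $\E[gh]-1>c$ and $\frac12\E g^2<\frac12(\sigma^2-c)$, respectively.
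Hence, for large $n$, the event
\[
L\ge c\,\eps\quad\text{and}\quad\Lambda\le(\sigma^2-c)\,n\eps^2/2
\]
has $\widetilde\nu^n$-probability at least $\frac12$.

\paragraph{Step 3: Undoing the tilt.}
Apply Lemma~\ref{lem:average} to the neighbors $(x,0,\dots,0)$ and $(\perp,0,\dots,0)$.
As $d\nu^n/d\widetilde\nu^n=e^{-\Lambda}$, we get, for all large $n$,
\[
\delta_n\ \ge\ \E\bigl([L]_+\bigr)\ =\ \widetilde\E\bigl([L]_+\,e^{-\Lambda}\bigr)\ \ge\ \frac{c\,\eps}{2}\exp\Bigl(-(\sigma^2-c)\frac{n\eps^2}{2}\Bigr).
\]
This contradicts~\eqref{eq:regime}, because $n\eps^2\to\infty$.
\end{proof}

\subsection{Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
Run the protocol on the all-zero dataset.
Let $Y_1,\dots,Y_n\sim\R_0$ be the messages before shuffling, and let $T=\A_n(\Sh(Y_{1:n}))$.
Then $\E\|T\|_2^2\le\Err_n(\R,\A_n)$, which we may assume to be finite.
Weighting by $w_x(Y_i)$ changes the input of user $i$ from $0$ to $x$ and leaves all other randomness unchanged.
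By unbiasedness,
\begin{equation}
\label{eq:correlation}
\E\bigl[T\,w_x(Y_i)\bigr]=x/n\qquad(x\in\X,\ 1\le i\le n).
\end{equation}
Fix a coordinate $j$ and let $h=\frac12(w_{e_j}-w_{-e_j})$.
This function has mean zero under $\R_0$.
Lemma~\ref{lem:l2} and the triangle inequality through $w_\perp$ give $\|h\|_{L^2(\R_0)}\le1/\sigma$.
Therefore $H=\sum_ih(Y_i)$ satisfies $\E H^2\le n/\sigma^2$, while $\E[T_jH]=1$ by~\eqref{eq:correlation}.
Cauchy--Schwarz yields $\E T_j^2\ge\sigma^2/n$, and summing over $j$ finishes the proof.
\end{proof}

\subsection{Proposition~\ref{prop:risk}}
\label{app:risk}

\begin{proof}
Write $x=ru$ with $r\in[0,1]$ and $\|u\|_2=1$.
Decompose $Z\sim\mu$ as $Gu+Z'$, where $G=\langle u,Z\rangle$ and $Z'$ is centered and independent of $G$.
Then $\varphi_x(Z)=rG\,\mathbf 1\{|G|\le K\}$, so $\E[Z\varphi_x(Z)]=mx$.
Also $\E[\|Z\|_2^2\,\varphi_x(Z)]=0$, since $\varphi_x$ is odd.
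Thus $Y\sim\R^{\mathsf{LTG}}_x$ satisfies
\[
\E Y=\frac{m\,x}{\sigma+K},\qquad \E\|Y\|_2^2=d .
\]
It follows that $(\sigma+K)Y/m$ has mean $x$ and MSE $d(\sigma+K)^2/m^2-\|x\|_2^2$.
The analyzer averages $n$ independent estimates of this form, so it is unbiased.
Its error is largest at the all-zero dataset, where it takes the stated value.
\end{proof}

\subsection{Proposition~\ref{prop:privacy}}
\label{app:privacy}

\begin{proof}
Write $\R=\R^{\mathsf{LTG}}$ and $\eps=\eps_n$.
By symmetry of the shuffler, it suffices to treat neighbors $(a,x_2,\dots,x_n)$ and $(b,x_2,\dots,x_n)$ in $\X_\perp^n$, where either $a$ or $b$ is $\perp$.
All implied constants below depend only on $\sigma$ and $K$.

\paragraph{Step 1: Making the other messages i.i.d.}
Add a symbol $\star$ to the message space.
Let $\nu$ be the law that draws from $\mu$ with probability $\gamma$ and equals $\star$ otherwise.
User $i\ge2$ can generate her message by drawing $V_i\sim\nu$ and, if $V_i=\star$, replacing it by a fresh sample from $Q_{x_i}$.
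Let $V_1$ be the message of the first user, which is never $\star$, and let $I=\{i:V_i=\star\}$.

The variables $V_2,\dots,V_n$ are i.i.d.\ and independent of $V_1$.
So, given $\Sh(V_{1:n})$, the set $I$ is uniform among the subsets of $\{2,\dots,n\}$ whose size is the observed number of stars.
The true output can therefore be simulated from $\Sh(V_{1:n})$: draw such a subset $I$, replace the stars by independent samples from $Q_{x_i}$ for $i\in I$, and shuffle again.
This map is the same for $a$ and for $b$.

By post-processing and Lemma~\ref{lem:average}, the divergence between the two outputs is at most $\E([L]_+)$.
Here $L$ is the average of $n$ i.i.d.\ copies, under $\nu$, of
\[
\ell=\frac{p_a-e^\eps p_b}{\gamma}\ \text{ on }\mathbb R^d,\qquad \ell(\star)=0 .
\]

\paragraph{Step 2: Chernoff bound.}
Let $s=\gamma(\sigma+K)^2=\sigma(\sigma+K)$.
One of $p_a,p_b$ is identically $1$, so~\eqref{eq:bounds} gives
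\[
|\ell|=O(1),\qquad
\E_\nu\ell=1-e^\eps\le-\eps,\qquad
\E_\nu\ell^2=\frac{\E_\mu(p_a-p_b)^2}{\gamma}+O(\eps)\le\frac1s+O(\eps).
\]
Take $\lambda=s\eps$. By Taylor's theorem,
\[
\E_\nu e^{\lambda\ell}\le1-\lambda\eps+\frac{\lambda^2}{2s}+O(\eps^3)\le\exp\Bigl(-\frac{s\eps^2}{2}+O(\eps^3)\Bigr).
\]
Since $[u]_+\le e^{n\lambda u}/(n\lambda)$ for every real $u$, independence gives
\[
\E\bigl([L]_+\bigr)\le\frac{(\E_\nu e^{\lambda\ell})^n}{n\lambda}
\le\frac{\eps}{s\,n\eps^2}\exp\Bigl(-\bigl(s-O(\eps)\bigr)\frac{n\eps^2}{2}\Bigr).
\]
This bound does not depend on the pair of neighbors.
As $s>\sigma^2$, condition~\eqref{eq:regime} shows that it is below $\delta_n$ for all large $n$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}.
For the upper bound, take $K=2\sqrt{\log(\sigma+3)}$. Then
\[
1-m=\E\bigl[G^2\,\mathbf 1\{|G|>K\}\bigr]\le e^{-K^2/4}\,\E\bigl[G^2e^{G^2/4}\bigr]=\frac{2\sqrt2}{\sigma+3}\le\frac{3}{\sigma+3},
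\]
so $1/m\le1+3/\sigma$.
The randomizer $\R^{\mathsf{LTG}}$ lies in $\mathfrak R$ and is private by Proposition~\ref{prop:privacy}.
Proposition~\ref{prop:risk} now gives
\[
\Err^\star_{\mathrm{DP}}\le\frac{d(\sigma+K)^2}{m^2}\le d\sigma^2\Bigl(1+\frac K\sigma\Bigr)^2\Bigl(1+\frac3\sigma\Bigr)^2 .\qedhere
\]
\end{proof}

\end{document}
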